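\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instance-optimal high-precision certification with few-copy measurements: A square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a full-rank state $\rho_0$, observables $O_1,\dots,O_m$, and copies of an unknown state $\rho$, we want to decide whether $\rho=\rho_0$ or the expectation values of the two states differ by at least $\eps$ in $L_p$-norm. Measurements may be adaptive and act on $c$ copies at a time. For $1\le p\le2$, every $c$, and $\eps$ below an explicit instance-dependent threshold, we show that the sample complexity is $\Theta(\Lambda_c/\eps^2)$, with absolute constants. The quantity $\Lambda_c$ couples the classical Fisher information of one $c$-copy measurement with the quantum Fisher information. The theorem also holds for the trace distance, and two rounds of measurements attain it.

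Two square-root laws follow in this regime. Measuring $c$ copies jointly saves at most a factor $O(\sqrt c)$, which is tight. For $p=2$, certification costs at most the geometric mean of the Cram\'er--Rao costs of estimating all the observables and of estimating one linear combination of them. For any set of $n$-qubit Pauli observables, with $\rho_0$ maximally mixed, this geometric mean is the exact rate, and with single-copy measurements it is so for all $\eps=O(n^{-1/2})$. Finally, for random observables in dimension $d$, one round of feedback saves a factor $\Omega(d^{1/4})$ at high precision over all non-adaptive single-copy protocols.
\end{abstract}

\section{Introduction}

An experimentalist often has a prediction for the state in the laboratory and wants to know whether it is wrong in a way that matters. This is the situation when a device is certified against its specification, and when a sensor searches for a weak signal of unknown form. What matters is usually a list of observables. Detecting a deviation in that list can be far cheaper than estimating the list.

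Chen, Gong and Zhou~\cite{CGZ} recently connected quantum learning with quantum metrology by expressing the high-precision cost of estimating arbitrary observables through the inverse Fisher information matrix. They also posed the corresponding testing task, many-versus-one distinguishing with $p$-norm error (their Problem~3). For $p=\infty$ they showed that it is as hard as estimation, up to a logarithm. For finite $p$ their results place it between two quantities $\Gamma_p^{\rm ob}/\eps^2$ and $\tilde O(\Gamma_p/\eps^2)$, which can be exponentially far apart. For all Pauli observables and $p=2$ the two quantities are about $d$ and $d^3$, whereas testing the maximally mixed state costs $d^{3/2}/\eps^2$~\cite{BCL,CHLL}. The Cram\'er--Rao bound does not explain this exponent, and the known tight bounds for adaptive testers are tailored to particular distances and measurement models. We therefore ask:
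\begin{center}
\emph{What plays the role of the Cram\'er--Rao bound for quantum certification?}
\end{center}

We answer this question at high precision for $1\le p\le2$ and for the trace distance. One formula gives the sample complexity up to absolute constants, for all observables, all full-rank reference states and all block sizes. It contains two information matrices. The classical Fisher information of a block governs how quickly a tester can form a weak guess of the direction of the deviation. The quantum Fisher information governs how quickly that guess can be checked. Incompatibility of measurements slows down only the first step, so its price enters under a square root.

\section{Results}

\subsection{Certification with $c$-copy measurements}

Fix $d\ge2$ and a full-rank state $\rho_0$ with condition number $\kappa=\lambda_{\max}(\rho_0)/\lambda_{\min}(\rho_0)$. Let $\cT$ be the real space of traceless Hermitian $d\times d$ matrices. Distance is measured by a nonzero seminorm $\|\cdot\|_O$ on $\cT$. Our main example is
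\begin{equation}\label{eq:lp}
\|u\|_O=\Big(\sum_{i=1}^m|\tr(O_iu)|^p\Big)^{1/p},
\end{equation}
where the observables need not be independent or complete.

\begin{problem}[Certification]\label{prob}
Given copies of an arbitrary state $\rho$, accept with probability at least $0.99$ if $\rho=\rho_0$, and reject with probability at least $0.99$ if $\|\rho-\rho_0\|_O\ge\eps$.
\end{problem}

This is Problem~3 of~\cite{CGZ}, with the alternatives at distance at least $\eps$ instead of on a sphere. Let $\cM_c$ be the set of finite-outcome POVMs on $c$ copies. A protocol repeatedly applies an adaptively chosen element of $\cM_c$ to $c$ fresh copies. We write $N_c(\eps)$ for the least total number of copies that solves Problem~\ref{prob}.

Choose linear coordinates on $\cT$. Let $I(M)$ be the Fisher information matrix of $M\in\cM_c$ applied to $(\rho_0+u)^{\otimes c}$, and let $J$ be the quantum Fisher information matrix of $\rho_0+u$, both at $u=0$. Define
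\begin{equation}\label{eq:Lambda}
\Lambda_c:=\sup_{\Sigma\succeq0,\ \Sigma\ne0}\ \inf_{M\in\cM_c}\
\frac{\E_{u\sim\cN(0,\Sigma)}\|u\|_O^2}{\sqrt{\tr\big(J\,\Sigma\,I(M)\,\Sigma\big)/c}} .
\end{equation}
This number does not depend on the coordinates.

\begin{theorem}[Instance-optimal certification]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\|\cdot\|_O$ be given by~\eqref{eq:lp} with $1\le p\le2$, or let it be the trace norm. For every full-rank $\rho_0$, every $c\ge1$, and every $\eps$ with $\eps^2\le\Lambda_c/(Cc^2\kappa d^4)$,
\[
N_c(\eps)=\Theta\!\left(\frac{\Lambda_c}{\eps^2}\right),
\]
with absolute implied constants. The upper bound uses two rounds of measurements, and the second round uses only single-copy projective measurements.
\end{theorem}

For the $p$-norms, the numerator in~\eqref{eq:Lambda} is within a factor $\pi/2$ of $\|\diag(\Sigma_{AA})^{1/2}\|_p^2$, where $\Sigma_{AA}$ is the covariance matrix of $(\tr O_iu)_i$. This is the functional that defines $\Gamma_p$ in~\cite{CGZ}. The lower bound holds for every seminorm, and the upper bound holds for every seminorm of bounded cotype-2 constant (Theorems~\ref{thm:lower} and~\ref{thm:upper}).

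\subsection{Square-root laws}

For $p=2$, let $V=\max_{\|\alpha\|_2=1}\Var_{\rho_0}(\sum_i\alpha_iO_i)$. Thus $V/\eps^2$ is the Cram\'er--Rao cost of estimating the hardest single linear combination that is known in advance. Let $\Gamma^{(c)}$ be $c$ times the infimum over $M\in\cM_c$ of the sum of the Cram\'er--Rao variances of $\tr(O_1\rho),\dots,\tr(O_m\rho)$ at $\rho_0$. The constant $\Gamma_2$ of~\cite{CGZ} is the supremum of $\Gamma^{(1)}$ over $\rho_0$. A \emph{Pauli instance} consists of $d=2^n$, $\rho_0=\id/d$, $p=2$, and any nonempty set of non-identity Pauli strings.

\begin{theorem}[Square-root laws]\label{thm:sqrt}\leavevmode
\begin{enumerate}
\item[(a)] For every seminorm, $\Lambda_1/\sqrt c\le\Lambda_c\le\Lambda_1$. The first inequality is tight up to an absolute constant for a Pauli instance with $m\ge c$ anticommuting strings.
\item[(b)] For $p=2$, $\Lambda_c\le\sqrt{V\,\Gamma^{(c)}}$. For every Pauli instance, $V=1$ and equality holds.
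\end{enumerate}
\end{theorem}

For estimation, the corresponding limit on the gain from $c$-copy measurements is a factor $c$~\cite{CGZ}.

\subsection{Pauli observables at inverse-polynomial precision}

The threshold in Theorem~\ref{thm:main} depends polynomially on $d$. Ref.~\cite{CGZ} asks when a Fisher-information rate can set in at precision $1/\mathrm{polylog}(d)$. For certification, this happens for every Pauli instance.

\begin{theorem}\label{thm:pauli}
There is an absolute constant $c_0>0$ such that, for every Pauli instance, every $c\ge1$ and every $\eps$ with $\eps^2\le c_0/(n+c)$,
\[
\Omega\!\left(\frac{\sqrt{\Gamma_2}}{\sqrt c\,\eps^2}\right)\le N_c(\eps)\le O\!\left(\frac{\sqrt{\Gamma_2}}{\eps^2}\right).
\]
The upper bound uses single-copy measurements.
\end{theorem}

For example, in this range $N_1(\eps)$ is $\Theta(m/\eps^2)$ for $m$ anticommuting strings and $\Theta((3/\sqrt2)^n/\eps^2)$ for $\{X,Y,Z\}^{\otimes n}$. For $p=\infty$, two-copy measurements give exponential savings at such precisions~\cite{HKP,CGY}. Theorem~\ref{thm:pauli} rules this out for every Pauli instance.

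\subsection{The role of adaptivity}

Adaptivity does not help single-copy mixedness testing~\cite{CHLL}. For general observables, the second round in Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:gap}
Let $d=2^n$ be sufficiently large, $\rho_0=\id/d$ and $p=2$. There are $\lceil d^{3/2}\rceil$ observables such that, for all $\eps\le d^{-3/2}$, we have $N_1(\eps)=\Theta(d^{5/4}/\eps^2)$, while every non-adaptive single-copy protocol needs $\Omega(d^{3/2}/\eps^2)$ copies, even with shared randomness. Suitably normalized independent Gaussian observables have this property with probability $1-o(1)$.
\end{theorem}

\section{Technical overview}

We use coordinates in which $J=\id$ and write $F=I(M)/c$.

\paragraph{Lower bound.} Draw the deviation $u$ from $\cN(0,\Sigma)$. To first order, the next copy provides evidence at most $|\bar u|^2$ against $\rho_0$, where $\bar u$ is the current posterior mean. Gaussian integration by parts identifies $\bar u$ with the posterior mean of $\Sigma S$, where $S$ is the score of the transcript. The score is a martingale for any adaptive protocol, so $\E|\bar u|^2\lesssim N\max_F\tr(\Sigma^2F)$. The total evidence is therefore $O(N^2\max_F\tr(\Sigma^2F))$. A second integration by parts controls the terms that are nonlinear in $u$.

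\paragraph{Upper bound.} The tester turns this argument into a protocol. Its first round computes an empirical score, whose mean is close to $Fu$, and applies a linear map $K$. Its second round measures the symmetric logarithmic derivative in the resulting direction. The signal is $\ip{u}{KFu}$ and the noise is $\sqrt{\tr(KFK)}/N$. By duality, good $F$ and $K$ exist unless some distribution of alternatives has a second-moment matrix $\Sigma$ with $\tr(\Sigma^2F)$ small for all $F$. Cotype~2 lets us replace that distribution by a Gaussian, and then the two bounds meet.

\section{Outlook}

\noindent\textbf{Larger $p$.} We do not settle $2<p<\infty$. There $\Lambda_c/\eps^2$ remains a lower bound. We do not expect it to be tight, because sparse alternatives are harder to detect than Gaussian ones already in the Gaussian sequence model~\cite{IS}.

\medskip\noindent\textbf{Thresholds.} We have not optimized the factor $c^2\kappa d^4$. It would be useful to extend Theorem~\ref{thm:pauli} to other observables and reference states.

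\medskip\noindent\textbf{Efficiency.} Our results concern copies only. Like $\Gamma_p$, the quantity $\Lambda_c$ involves an optimization over one POVM, and we make no claim about the time needed to solve it.

\section{Related works}

\paragraph{State certification.} Trace-distance certification is understood in the worst case for collective~\cite{BOW} and single-copy~\cite{BCL,CLO,CHLL} measurements. Nearly instance-optimal bounds in terms of $\rho_0$ are known in both models~\cite{CLO,CHLL,OW}. The use of Gaussian perturbations against adaptive testers is due to Chen, Huang, Li and Liu~\cite{CHLL}. Wadhwa and Chen~\cite{WC} treat non-adaptive $c$-copy measurements. Lower bounds for restricted single-copy measurements appear in~\cite{LA} and, for adaptive protocols, in~\cite{ADLY}. A square root of a Fisher-information ratio was observed for a fermionic Gaussian testing problem in~\cite{Ferm}. The power of adaptivity in neighboring tasks is studied in~\cite{LW,SST}. To our knowledge, no matching bounds were known for arbitrary observables with $p\le2$, even for $c=1$.

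\paragraph{Interactive inference.} The closest classical result is due to Acharya, Canonne, Liu, Sun and Tyagi~\cite{ACLST}. They bound the progress of a uniformity tester by what it has already learned. This gives a lower bound in terms of the geometric mean of two norms of an information matrix, which they match for a particular family of channels. Our lower bound follows their principle, implemented through the integration by parts behind the van Trees inequality~\cite{GL}. Estimating first and then measuring along the estimate is the idea of the locally private procedures in~\cite{BRS,BB}. Our contribution is the formula~\eqref{eq:Lambda} and the proof that these two ideas, once optimized, match on every instance covered by Theorem~\ref{thm:main}.

\section{Preliminaries}

Throughout, $C$ denotes an absolute constant that may change from line to line. For matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the operator and Hilbert--Schmidt norms.

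\subsection{Quantum metrology}

Work in an eigenbasis of $\rho_0$, with eigenvalues $\lambda_a$. For $v\in\cT$, the symmetric logarithmic derivative $L_v$ has entries $2v_{ab}/(\lambda_a+\lambda_b)$. We give $\cT$ the inner product $\ip uv=\tr(uL_v)$ and the norm $|v|=\ip vv^{1/2}$. Gradients, transposes and covariances refer to this inner product, so $J=\id$. We have $\tr(\rho_0L_v)=0$ and $\tr(\rho_0L_v^2)=|v|^2$. Put $D=d^2-1$ and $\nu(u)=\|\rho_0^{-1/2}u\rho_0^{-1/2}\|_\infty$. Since $\lambda_a\lambda_b\ge\lambda_{\min}(\lambda_a+\lambda_b)/2$,
\begin{equation}\label{eq:nu}
\nu(u)^2\le|u|^2/\lambda_{\min}\le\kappa d\,|u|^2 .
\end{equation}
For a full-rank state $\omega$ with eigenvalues $\omega_a$, a Hermitian $X$ and a POVM $M$, the Braunstein--Caves inequality~\cite{BC} and the inequality of means give
\begin{equation}\label{eq:BC}
\sum_x\frac{\tr(M_xX)^2}{\tr(M_x\omega)}\le\sum_{a,b}\frac{2|X_{ab}|^2}{\omega_a+\omega_b}\le\tr(X\omega^{-1/2}X\omega^{-1/2}).
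\end{equation}

For $M\in\cM_c$ and a full-rank $\rho$, the score of outcome $x$ is the vector $s_x=\nabla_v\log\tr(M_x(\rho+v)^{\otimes c})|_{v=0}$ in $\cT$. It has mean zero. The Fisher information per copy is $F(\rho,M)=\frac1c\E[s_xs_x^\top]$. Let $\cF_c$ be the closure of $\{F(\rho_0,M):M\in\cM_c\}$. Randomizing over measurements shows that $\cF_c$ is convex.

Write $\partial v$ for the derivative of $(\rho_0+tv)^{\otimes c}$ at $t=0$. Its symmetric logarithmic derivative is the sum of $L_v$ over the $c$ copies. So for $\omega=\rho_0^{\otimes c}$ and $X=\partial v$, the middle term of~\eqref{eq:BC} equals $c|v|^2$. Hence $F\preceq\id$ on $\cF_c$, and $\cF_c$ is compact. For a unit vector $v$, measuring $L_v$ on every copy gives $\ip v{Fv}=1$, and therefore $F\succeq vv^\top$. Averaging over an orthonormal basis gives a measurement with information $F_0\succeq\id/D$.

For $W\succeq0$ let $h_c(W)=\max_{F\in\cF_c}\tr(WF)$. We have shown that
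\begin{equation}\label{eq:h}
\|W\|_\infty\le h_c(W)\le\tr W,\qquad
\Lambda_c=\max_{\Sigma\succeq0,\ \Sigma\neq0}\frac{\E_{u\sim\cN(0,\Sigma)}\|u\|_O^2}{\sqrt{h_c(\Sigma^2)}} .
\end{equation}

\begin{lemma}[Moving the reference state]\label{lem:move}
If $\nu(u)\le1/2$ and $M\in\cM_c$, then $\frac14F(\rho_0+u,M)\in\cF_c$.
\end{lemma}
\begin{proof}
The matrix $\rho_0+2u$ is a state, so $\Phi(X)=\frac12X+\frac12\tr(X)(\rho_0+2u)$ is a channel. It maps $\rho_0+v$ to $\rho_0+u+v/2$. Apply $\Phi$ to each copy and then measure $M$.
\end{proof}

\begin{lemma}[Nonlinear terms]\label{lem:block}
Let $u$ be a random element of $\cT$ with $|u|^2\le r$, where $c\sqrt\kappa\,r\le1$. Let $u'$ be an independent copy of $u$, and write $\E(\rho_0+u)^{\otimes c}=\rho_0^{\otimes c}+\partial(\E u)+R$. Then, for every $M\in\cM_c$,
\[
\sum_x\frac{\tr(M_xR)^2}{\tr(M_x\rho_0^{\otimes c})}\le c(c-1)\kappa\,\E\ip u{u'}^2 .
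\]
For $c=1$ we have $R=0$, with no condition on $u$.
\end{lemma}
\begin{proof}
Consider the inner product $\tr(X\rho_0^{-1/2}Y\rho_0^{-1/2})$ on Hermitian matrices. In it, $\rho_0$ is a unit vector orthogonal to $\cT$. On $\cT$ its quadratic form is at most $\sqrt\kappa\,|\cdot|^2$, because $(\lambda_a+\lambda_b)/(2\sqrt{\lambda_a\lambda_b})\le\sqrt\kappa$. The last term of~\eqref{eq:BC} is the $c$-th tensor power of this form. The matrix $R$ is a sum over subsets of at least two copies, and different subsets contribute orthogonal terms. So the left side is at most
\[
\sum_{k\ge2}\binom ck\kappa^{k/2}\,\E\ip u{u'}^k
\le c(c-1)\kappa\,\E\ip u{u'}^2\sum_{k\ge2}\frac{(c\sqrt\kappa\,r)^{k-2}}{k!}.
\]
The last sum is at most $e-2<1$.
\end{proof}

\subsection{Gaussian averages and tail bounds}

The Paley--Zygmund inequality states that $\Pr[X\ge t\,\E X]\ge(1-t)^2(\E X)^2/\E X^2$ for $X\ge0$ and $0<t<1$. Let $g$ be a standard Gaussian vector and $\Psi$ a seminorm. Conditioning on one coordinate of $g$ and using Jensen's inequality gives
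\begin{equation}\label{eq:lip}
\mathrm{Lip}(\Psi)^2=\max_{|w|=1}\Psi(w)^2\le\E\Psi(g)^2 .
\end{equation}
The Gaussian Poincar\'e inequality then gives $\Var(\Psi(g)^2)\le4(\E\Psi(g)^2)^2$, so
\begin{equation}\label{eq:PZ}
\Pr\big[\Psi(g)^2\ge\tfrac12\E\Psi(g)^2\big]\ge1/20 .
\end{equation}

The \emph{cotype-2 constant} of $\|\cdot\|_O$ is the least $C_2$ such that $\sum_j\|u_j\|_O^2\le C_2^2\,\E\|\sum_jg_ju_j\|_O^2$ for all finite families $(u_j)$. For the trace norm it is bounded by an absolute constant~\cite{TJ}.

\begin{lemma}\label{lem:cotype}
For the seminorm~\eqref{eq:lp} with $1\le p\le2$, we have $C_2^2\le\pi/2$.
\end{lemma}
\begin{proof}
Let $\theta_j=(\tr O_iu_j)_i$ and $\theta=\sum_jg_j\theta_j$. Let $\varsigma$ be the vector of standard deviations of the entries of $\theta$. Jensen's inequality gives $\E\|\theta\|_p^2\ge\frac2\pi\|\varsigma\|_p^2$. The reverse Minkowski inequality for the exponent $p/2\le1$ gives $\|\varsigma\|_p^2\ge\sum_j\|\theta_j\|_p^2$.
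\end{proof}
The triangle inequality in $L^{2/p}$ also gives $\E\|\theta\|_p^2\le\|\varsigma\|_p^2$. This justifies the remark after Theorem~\ref{thm:main}.

We use two bounds for Hermitian $d\times d$ matrices~\cite{Tropp12,Tropp15}. For fixed $A_j$, and for independent centered $X_j$ with $\|X_j\|_\infty\le b$,
\begin{align}
\E\Big\|\sum_jg_jA_j\Big\|_\infty^2&\le2\log(2ed)\Big\|\sum_jA_j^2\Big\|_\infty,\label{eq:series}\\
\E\Big\|\sum_jX_j\Big\|_\infty&\le\Big(2\log(2d)\Big\|\sum_j\E X_j^2\Big\|_\infty\Big)^{1/2}+\frac b3\log(2d).\label{eq:bern}
\end{align}

\section{Lower bound for adaptive certification}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\|\cdot\|_O$ be any seminorm and let $\delta=10^{-4}$. Suppose that $u\sim\cN(0,\Sigma)$ satisfies
\begin{equation}\label{eq:valid}
\E\|u\|_O^2\ge2\eps^2,\qquad \E\big[4\nu(u)^2+2(c-1)\kappa|u|^2\big]\le\delta .
\end{equation}
Then $N_c(\eps)>\delta/\sqrt{h_c(\Sigma^2)}$. In particular, $N_c(\eps)\ge\delta\Lambda_c/(2\eps^2)$ whenever $\Lambda_c/\eps^2\ge C\kappa d^2(d+c)$.
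\end{theorem}

\begin{proof}
Put $a=\sqrt{h_c(\Sigma^2)}$, so that $\|\Sigma\|_\infty\le a$ by~\eqref{eq:h}. Consider a protocol that uses $N\le\delta/a$ copies. The divergence bound below holds for each value of its internal randomness, so we may fix that value.

\medskip\noindent\textbf{Step 1: A prior on states.} Let $\gamma=\cN(0,\Sigma)$ and define
\[
\Psi(u)=\max\big\{2\nu(u),\sqrt{2(c-1)\kappa}\,|u|\big\},\qquad
\phi=\min\{1,\,2(1-\Psi)_+\},\qquad d\pi=\phi^2\,d\gamma/Z,
\]
where $Z=\E_\gamma\phi^2$. By~\eqref{eq:valid}, $\E_\gamma\Psi^2\le\delta$. Hence $\gamma(\phi\ne1)\le4\delta$ and $1/2\le Z\le1$. On the support of $\pi$ we have $\nu(u)\le1/2$, so $\rho_0+u$ is a full-rank state. By~\eqref{eq:PZ},
\begin{equation}\label{eq:far}
\pi(\|u\|_O\ge\eps)\ge1/20-4\delta .
\end{equation}
By~\eqref{eq:lip}, the function $\phi\circ\Sigma^{1/2}$ is $2\sqrt\delta$-Lipschitz. Therefore $|\Sigma\nabla\phi|^2\le4a\delta$ almost everywhere. This expression involves only derivatives along the range of $\Sigma$, so $\Sigma$ may be singular.

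\medskip\noindent\textbf{Step 2: Posterior moments.} Draw $u\sim\pi$, run the protocol on $\rho_0+u$, and let $Y$ be the transcript after any fixed number of blocks. Let $p_u(Y)$ be its probability and $S=\nabla_u\log p_u(Y)$. Given $u$, the vector $S$ is a sum of martingale differences, namely the scores of the blocks. Lemma~\ref{lem:move} gives $\E[\,|\Sigma S|^2\mid u]\le4Na^2$. Define
\[
\xi=\Sigma S+2\Sigma\nabla\phi(u)/\phi(u).
\]
Since $\E[S\mid u]=0$, the two terms are orthogonal in mean square, and
\begin{equation}\label{eq:xi}
\E|\xi|^2\le4Na^2+16a\delta/Z\le36\delta a\le a .
\end{equation}

Gaussian integration by parts states that $\E_\gamma[u\,G(u)]=\E_\gamma[\Sigma\nabla G(u)]$ for Lipschitz $G$ of compact support. Apply it to $G=f\phi^2p_u(y)$, where $f$ is a polynomial and $y$ is a fixed transcript. This gives
\begin{equation}\label{eq:stein}
\E[u\,f(u)\mid Y]=\E[\Sigma\nabla f(u)+\xi f(u)\mid Y].
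\end{equation}
Taking $f=1$ shows that the posterior mean is $\bar u=\E[\xi\mid Y]$. Thus
\begin{equation}\label{eq:mean}
\E|\bar u|^2\le a .
\end{equation}
If $c\ge2$, then $|u|^2\le r:=1/(2(c-1)\kappa)$ on the support of $\pi$. Let $u'$ be a posterior sample that is independent of $u$ given $Y$. Condition on $u'$, take $f(u)=\ip{u'}u$ in~\eqref{eq:stein}, and pair the result with $u'$:
\[
\E\ip u{u'}^2=\E\ip{u'}{\Sigma u'}+\E\big[\ip{u'}\xi\ip{u'}u\big]
\le ra+\tfrac12r\,\E|\xi|^2+\tfrac12\E\ip u{u'}^2 .
\]
Together with~\eqref{eq:xi}, this yields
\begin{equation}\label{eq:overlap}
\E\ip u{u'}^2\le3ra .
\end{equation}

\medskip\noindent\textbf{Step 3: Total evidence.} Let $P_\pi$ and $P_0$ be the laws of the full transcript under the prior and under $\rho_0$. Given $Y$, the next outcome under $P_\pi$ comes from measuring $\E[(\rho_0+u)^{\otimes c}\mid Y]=\rho_0^{\otimes c}+\partial\bar u+R$. We bound its linear term by~\eqref{eq:BC} and its remainder by Lemma~\ref{lem:block}, which applies because $c\sqrt\kappa\,r\le1$. By~\eqref{eq:mean} and~\eqref{eq:overlap}, the expected $\chi^2$-divergence of this outcome from its law under $\rho_0$ is at most
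\[
2c\,\E|\bar u|^2+2c(c-1)\kappa\,\E\ip u{u'}^2\le2ca+3ca .
\]
The second term is absent for $c=1$. Relative entropy is at most the $\chi^2$-divergence, so the chain rule over $N/c$ blocks gives $\mathrm{KL}(P_\pi\|P_0)\le5Na\le5\delta$. By Pinsker's inequality, the total variation distance is below $0.02$. By~\eqref{eq:far}, a correct tester would make it at least $0.99(1/20-4\delta)-0.01>0.03$. This proves the first claim.

For the second claim, take a maximizer $\Sigma$ in~\eqref{eq:h} and scale it so that $\E\|u\|_O^2=2\eps^2$. Then $a=2\eps^2/\Lambda_c$ and $\E|u|^2\le d^2a$. By~\eqref{eq:nu}, the second expectation in~\eqref{eq:valid} is at most $4\kappa(d+c)d^2a$, which is at most $\delta$ under the stated condition.
\end{proof}

\section{Optimal tester for high-precision certification}

Throughout this section, $\Lambda'=C_2^2\Lambda_c$.

\subsection{Duality between Gaussian priors and two-round testers}

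\begin{lemma}\label{lem:dual}
There are $M\in\cM_c$ and a symmetric operator $K$ on $\cT$ such that $F=F(\rho_0,M)$ satisfies
\[
\tr(KFK)\le2\Lambda'^2,\qquad \ip u{KFu}\ge\|u\|_O^2\quad\text{whenever }\|u\|_O>0 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the convex hull of $\{uu^\top:\|u\|_O=1\}$. If $\Sigma=\sum_jt_ju_ju_j^\top\in\mathcal C$, then $\sum_jg_j\sqrt{t_j}\,u_j$ has law $\cN(0,\Sigma)$. Hence $\E_{\cN(0,\Sigma)}\|u\|_O^2\ge C_2^{-2}$, and~\eqref{eq:h} gives $h_c(\Sigma^2)\ge\Lambda'^{-2}$.

The function $\tr(\Sigma F\Sigma)$ is convex in $\Sigma\in\mathcal C$ and linear in $F$, and $\cF_c$ is convex and compact. Sion's minimax theorem~\cite{Sion} gives $F^\star\in\cF_c$ with $\tr(\Sigma F^\star\Sigma)\ge\Lambda'^{-2}$ for all $\Sigma\in\mathcal C$. Choose a measurement whose information is within $1/(2D)$ of $F^\star$ in operator norm. Mix it evenly with the measurement that has information $F_0\succeq\id/D$. The result $M$ has $F\succ F^\star/2$.

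Now $(A,B)_F=\tr(AFB)$ is an inner product on symmetric operators. Let $\Sigma_0$ be the point of least norm in the closure of $\mathcal C$. Then $(\Sigma_0,\Sigma_0)_F\ge1/(2\Lambda'^2)$, and $(\Sigma_0,\Sigma)_F\ge(\Sigma_0,\Sigma_0)_F$ for all $\Sigma\in\mathcal C$. Put $K=\Sigma_0/(\Sigma_0,\Sigma_0)_F$. The first claim is immediate. The second follows from $(K,uu^\top)_F=\ip u{KFu}$ and homogeneity.
\end{proof}

\subsection{Algorithm, sample complexity, and threshold}

For $v\in\cT$ and $b>0$, the subroutine $\mathsf{Check}_b(v)$ measures $L_v$ on each of $N$ copies. It raises an alarm if the sample mean exceeds $b|v|/\sqrt N$ in absolute value. On the state $\rho_0+u$, each outcome has mean $\ip vu$ and variance at most $(1+\nu(u))|v|^2$. By Chebyshev's inequality, the alarm probability is at most $b^{-2}$ when $u=0$. It is at least $1-b^{-2}$ when $v\ne0$ and
\begin{equation}\label{eq:check}
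\ip vu^2\ge4b^2(1+\nu(u))\,|v|^2/N .
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\eps>0$, Problem~\ref{prob} is solved in two rounds with $O(C_2^2\Lambda_c/\eps^2+c^2\kappa d^4)$ copies.
\end{theorem}

\begin{proof}
Take $M,F,K$ from Lemma~\ref{lem:dual}, and let $s_x$ be the scores of $M$ at $\rho_0$. Let $N$ be the least multiple of $c$ with $N\ge C(\Lambda'/\eps^2+c^2\kappa d^4)$, where $C$ is sufficiently large. The tester uses $3N$ copies and rejects if any alarm is raised.
\begin{enumerate}
\item Draw a standard Gaussian $g_0\in\cT$ and run $\mathsf{Check}_{20}(g_0)$.
\item Measure $N/c$ blocks with $M$, and let $\bar s=\frac1N\sum_js_{x_j}$. Draw $g\sim\cN(0,F/N)$ independently and put $v=K(\bar s+g)$. Raise an alarm if $|v|>40\Lambda'/\sqrt N$.
\item Run $\mathsf{Check}_{20}(v)$.
\end{enumerate}
The first two steps form the first round.

\medskip\noindent\textbf{The reference state.} If $\rho=\rho_0$, then $\bar s$ has mean zero and covariance $F/N$. So $\E|v|^2=2\tr(KFK)/N\le4\Lambda'^2/N$. Each of the three alarms has probability at most $1/400$.

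\medskip\noindent\textbf{Large deviations.} Let $\rho=\rho_0+u$ with $\|u\|_O\ge\eps$, and put $r=10^{13}d^2/N$. Suppose first that $|u|^2\ge r$. With probability at least $0.998$, both $|\ip{g_0}u|\ge10^{-3}|u|$ and $|g_0|^2\le10^3d^2$. In that case
\[
\frac{\ip{g_0}u^2}{|g_0|^2}\ge\frac{10^{-9}|u|^2}{d^2}\ge\frac{1600\,(2+\kappa d|u|^2)}N ,
\]
where we used $|u|^2\ge r$ and $N\ge C\kappa d^3$. By~\eqref{eq:nu}, $1+\nu(u)\le2+\kappa d|u|^2$. So~\eqref{eq:check} holds, and Step~1 rejects with probability above $0.99$.

\medskip\noindent\textbf{Small deviations.} Suppose now that $|u|^2<r$. Since $N\ge Cc^2\kappa d^4$, we have
\[
c\,\nu(u)\le1,\qquad c\sqrt\kappa\,r\le1,\qquad cN\kappa r^2\le1 .
\]
Put $w=Ku$ and $\omega^2=\ip w{Fw}/N$. Then $\ip vu=\ip w{\bar s}+\ip wg$, and the second term is an independent $\cN(0,\omega^2)$ variable. Expanding $\rho^{\otimes c}=\rho_0^{\otimes c}+\partial u+R$ gives
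\[
\E\ip w{\bar s}=\ip u{KFu}+\frac1c\sum_x\ip w{s_x}\tr(M_xR).
\]
The first term is at least $\eps^2$. By Cauchy--Schwarz and Lemma~\ref{lem:block}, the second has absolute value at most $\frac1c\sqrt{cN\omega^2}\cdot c\sqrt\kappa\,r\le\omega$. Also $\rho^{\otimes c}\preceq(1+\nu(u))^c\rho_0^{\otimes c}\preceq e\rho_0^{\otimes c}$, so $\Var\ip w{\bar s}\le e\omega^2$. Altogether,
\[
\E\big(\ip vu-\ip u{KFu}\big)^2\le5\omega^2 .
\]
We claim that $|\ip vu|\ge10^{-6}\eps^2$ with probability at least $0.999$. If $\omega\le10^{-3}\eps^2$, this follows from Markov's inequality. Otherwise it holds because the Gaussian term has density at most $1/(\sqrt{2\pi}\,\omega)$.

On this event, either Step~2 raises an alarm or $|v|\le40\Lambda'/\sqrt N$. In the second case~\eqref{eq:check} holds, because $\nu(u)\le1$ and $N\ge C\Lambda'/\eps^2$. The tester therefore rejects with probability at least $0.999-1/400>0.99$.
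\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constant $C_2$ is bounded by Lemma~\ref{lem:cotype} or by~\cite{TJ}. Since $d^2(d+c)\le c^2d^4$, Theorems~\ref{thm:lower} and~\ref{thm:upper} match in the stated range.
\end{proof}

\subsection{Relation between certification and estimation}

We prove the inequalities in Theorem~\ref{thm:sqrt}. The statements about Pauli instances are proved in Section~\ref{sec:pauli}.

For (a), repeating a single-copy measurement shows that $\cF_1\subseteq\cF_c$. Conversely, Chen, Gong and Zhou~\cite[Section~8.2]{CGZ} show that for every $M\in\cM_c$ there is $G\in\cM_1$ with $I(M)\preceq c^2I(G)$. Hence $h_1\le h_c\le c\,h_1$, and (a) follows from~\eqref{eq:h}.

For (b), let $o_i\in\cT$ satisfy $L_{o_i}=O_i-\tr(\rho_0O_i)\id$, and put $W=\sum_io_io_i^\top$. Then $\|u\|_O^2=\ip u{Wu}$ and $V=\|W\|_\infty$. Also $\Gamma^{(c)}$ is the infimum of $\tr(WF^{-1})$ over invertible $F\in\cF_c$. For every such $F$, Cauchy--Schwarz gives
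\[
\tr(W\Sigma)\le\|F^{-1/2}W\|_2\,\|\Sigma F^{1/2}\|_2\le\sqrt{V\tr(WF^{-1})}\,\sqrt{h_c(\Sigma^2)} .
\]
The left side is the numerator in~\eqref{eq:h}, which proves (b).

\section{Examples}

In this section $d=2^n$ and $\rho_0=\id/d$, so $\kappa=1$. The matrices $P/d$, for non-identity Pauli strings $P$, form an orthonormal basis of $\cT$. In this basis $L_v=\sum_Pv_PP$ and $\nu(v)=\|L_v\|_\infty$. A single-copy POVM element $M_x$ has score $\tau_x-\rho_0$, where $\tau_x=M_x/\tr M_x$.

\subsection{Pauli observables}\label{sec:pauli}

Let $A$ be a set of $m$ non-identity strings. Let $F^\star$ minimize $\sum_{P\in A}1/F_{PP}$ over $\cF_c$, and let $G_c\ge m$ be the minimum. Conjugating every copy by a uniformly random Pauli string replaces $F$ by its diagonal. Since $(F^{-1})_{PP}\ge1/F_{PP}$, with equality for diagonal $F$, we get $\Gamma^{(c)}=G_c$. Differentiating along the segment from $F^\star$ to any $F\in\cF_c$ gives the standard optimality condition of experimental design~\cite{Kiefer}:
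\begin{equation}\label{eq:KW}
\sum_{P\in A}F_{PP}/(F^\star_{PP})^2\le G_c .
\end{equation}
Let $\Sigma^\star$ be diagonal, with entries $1/F^\star_{PP}$ on $A$ and zero elsewhere. Then $\tr\Sigma^\star=G_c$ and $h_c((\Sigma^\star)^2)\le G_c$, so $\Lambda_c\ge\sqrt{G_c}$. As $V=1$, this is the equality in Theorem~\ref{thm:sqrt}(b).

For $c=1$, write $t_P=\tr(P\tau)$ for a state $\tau$. The diagonal of any $F\in\cF_1$ is a convex combination of the vectors $(t_P^2)_P$. Each such vector is attained by the POVM $\{Q\tau Q/d\}_Q$, indexed by all Pauli strings, as in~\cite{CGY}. Thus $F^\star_{PP}=\E_\tau t_P^2$ for some finitely supported random state $\tau$. Draw $\tau$, measure this POVM, and set
\begin{equation}\label{eq:est}
\hat\theta_P=\tr(PQ\tau Q)/F^\star_{PP}\qquad(P\in A).
\end{equation}
The commutation signs of $Q$ with different strings $P$ are orthogonal characters. It follows that $\E\hat\theta_P=\tr(P\rho)$ for every $\rho$, and that the entries of $\hat\theta$ are uncorrelated when $\rho=\rho_0$. By~\eqref{eq:KW}, $|\hat\theta|^2\le G_1$ for every outcome. The Cram\'er--Rao bound now shows that $\id/d$ is the hardest reference state for estimation, so $\Gamma_2=G_1$.

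Let $\beta=\max_\tau\sum_{P\in A}t_P^2$. By Cauchy--Schwarz, $G_1\ge m^2/\beta$, with equality if a mixture of maximizers makes all $\E_\tau t_P^2$ equal. For anticommuting strings, $\beta=1$, and their eigenstates give $G_1=m^2$. For $\{X,Y,Z\}^{\otimes n}$, the GHZ state and the purity bound give $2^{n-1}\le\beta\le2^n$. Averaging over local Clifford unitaries then gives $G_1=\Theta(9^n/2^n)$.

\begin{proof}[Proof of tightness in Theorem~\ref{thm:sqrt}(a)]
Choose $c$ of the $m$ anticommuting strings uniformly at random, and call them $P_1,\dots,P_c$. Let $S_j$ be the sum of $P_j$ over the $c$ copies. For $j=1,\dots,c$, apply the two-outcome instrument with Kraus operators $(\cos tS_j\pm\sin tS_j)/\sqrt2$, where $\sin^22t=1/(2c)$.

Averaged over its outcome, this instrument conjugates the state by $e^{\pm itS_j}$ with a random sign. It therefore multiplies each other $S_k$ by $\cos2t$. So the mean of the $j$-th outcome, viewed as a sign, has derivative
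\[
(\cos2t)^{j-1}\,d^{-c}\tr(S_j\sin2tS_j)=c\sin2t\,(\cos2t)^{c+j-2}
\]
in the direction $P_j/d$. The square of this derivative is at least $\frac c2(1-\frac1{2c})^{2c-2}\ge\frac c{2e}$, and the outcome has variance at most $1$. By the Cram\'er--Rao bound and the random choice of strings, $F_{PP}\ge c/(2em)$ for all $P\in A$. Hence $\Lambda_c=\sqrt{G_c}\le\sqrt{2e}\,m/\sqrt c$, whereas $\Lambda_1=m$.
\end{proof}

To prove Theorem~\ref{thm:pauli}, we replace the first step of the general tester by the following observation.

\begin{lemma}\label{lem:bounded}
Let $\bar X$ be the average of $N$ i.i.d.\ variables with mean $\mu\ne0$ and absolute value at most $N|\mu|$. Then $\Pr[\,|\bar X|\ge|\mu|/2\,]\ge1/60$.
\end{lemma}
\begin{proof}
Let $w=\Var\bar X$ and $s^2=\E\bar X^2=\mu^2+w$. The centered variables are bounded by $2N|\mu|$, so $\E(\bar X-\mu)^4\le3w^2+4\mu^2w\le3s^4$. Hence $\E\bar X^4\le(1+3^{1/4})^4s^4\le29s^4$. Apply the Paley--Zygmund inequality to $\bar X^2$ with $t=1/4$.
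\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
For the lower bound, take $\Sigma=2\eps^2\Sigma^\star/G_c$. Then $\E\|u\|_O^2=\E|u|^2=2\eps^2$, and $\E\nu(u)^2=O(n\eps^2)$ by~\eqref{eq:series}. So~\eqref{eq:valid} holds if $c_0$ is small. Theorem~\ref{thm:lower} gives $N_c(\eps)=\Omega(\sqrt{G_c}/\eps^2)$, and $G_c\ge G_1/c$ by Theorem~\ref{thm:sqrt}.

For the upper bound, write $G=G_1$. Fix $C_0=10^{14}$, $b=C_0^{1/4}$ and $N=\lceil C_0\sqrt G/\eps^2\rceil$. We may assume $\eps^2\le1/n$. One trial averages $N$ estimates~\eqref{eq:est} to obtain a vector $v$. It raises an alarm if $|v|^2>b^2G/N$ or $\|L_v\|_\infty>\sqrt G$. It then runs $\mathsf{Check}_b(v)$.

Suppose $\rho=\rho_0$. Then $\E|v|^2=G/N$, $\E L_{\hat\theta}=0$ and $\E L_{\hat\theta}^2=G\id$. Moreover $\|L_{\hat\theta}\|_\infty\le\sqrt{mG}\le G$. Since $N\ge C_0n\sqrt G$ and $\log(2d)\le2n$, inequality~\eqref{eq:bern} gives $\E\|L_v\|_\infty\le3\sqrt{G/C_0}$. The trial therefore raises an alarm with probability at most $5/\sqrt{C_0}$.

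Now suppose that $\theta=(\tr P\rho)_{P\in A}$ has $|\theta|\ge\eps$. The variable $\ip\theta{\hat\theta}$ has mean $|\theta|^2$ and absolute value at most $|\theta|\sqrt G\le N|\theta|^2$. By Lemma~\ref{lem:bounded}, $|\tr(L_v\rho)|\ge\eps^2/2$ with probability at least $1/60$. Assume that this happens and that no alarm has been raised yet. The outcomes in $\mathsf{Check}_b(v)$ are then bounded by $\sqrt G\le N\eps^2/2$. By Lemma~\ref{lem:bounded} again, their mean is at least $\eps^2/4$ in absolute value with probability at least $1/60$. The alarm threshold is at most $b^2\sqrt G/N\le\eps^2/\sqrt{C_0}$. So the trial raises an alarm with probability at least $1/3600$.

Run $20000$ independent trials in parallel and reject on any alarm. Both error probabilities are at most $0.01$. Padding to full blocks costs at most $c\le1/\eps^2$ further copies.
\end{proof}

\subsection{Random observables}

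\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $m=\lceil d^{3/2}\rceil$, and let $B$ be an $m\times D$ matrix with independent $\cN(0,1/D)$ entries. Take $O_i=\sum_PB_{iP}P$, so that $\|u\|_O=|Bu|$ and $W=B^\top B$. We use standard facts on nets, Gaussian concentration and Gaussian matrices~\cite{Versh}. With probability $1-o(1)$, all $m$ singular values of $B$ lie in $[1/2,2]$.

\medskip\noindent\textbf{Step 1: Information available in one copy.} For a $D\times k$ matrix $X$, define the norm
\[
\mathsf n(X)=\sqrt{h_1(XX^\top)}=\max_{F\in\cF_1}\|F^{1/2}X\|_2\le\|X\|_2 .
\]
The form of the single-copy scores gives $\mathsf n(X)\le\max_{a,\psi}|\langle\psi|L_{Xa}|\psi\rangle|$, where $a\in\mathbb R^k$ and $\psi\in\mathbb C^d$ are unit vectors.

Fix an $m\times k$ matrix $U$ with $\|U\|_\infty\le1$, and let $X=B^\top U$. Each $\langle\psi|L_{Xa}|\psi\rangle$ is a centered Gaussian of variance at most $(d-1)/D\le1/d$. Nets of sizes $5^k$ for $a$ and $9^{2d}$ for $\psi$ give $\E\,\mathsf n(B^\top U)\le C\sqrt{1+k/d}$. By Gaussian concentration, $\mathsf n(B^\top U)$ exceeds its mean by $t$ with probability at most $e^{-Dt^2/2}$. Taking $U=\id$ and $t=1$ shows that, with probability $1-o(1)$,
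\begin{equation}\label{eq:trace}
h_1(W)\le C\sqrt d .
\end{equation}
Next take $t=3\sqrt{mk/D}$ and a $1/2$-net of size $5^{mk}$ in the operator-norm unit ball. Since $U\mapsto\mathsf n(B^\top U)$ is a seminorm, a union bound shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:kyfan}
\max_{\|U\|_\infty\le1}\mathsf n(B^\top U)^2\le C(1+k/\sqrt d)\qquad\text{for all }k\le m .
\end{equation}

Fix a matrix $B$ with all these properties. For $F\in\cF_1$, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $BFB^\top$. Applying~\eqref{eq:kyfan} to its top $k$ eigenvectors gives $\mu_k\le C(1/k+1/\sqrt d)$. By~\eqref{eq:trace}, $\sum_k\mu_k\le C\sqrt d$. Therefore
\begin{equation}\label{eq:HS}
\|BFB^\top\|_2^2\le C\sum_{k\le\sqrt d}k^{-2}+\frac C{\sqrt d}\sum_{k>\sqrt d}\mu_k=O(1)\qquad\text{for all }F\in\cF_1 .
\end{equation}

\medskip\noindent\textbf{Step 2: Adaptive protocols.} The non-identity Pauli strings split into $d+1$ commuting classes. Measuring a uniformly random class gives $F=\id/(d+1)$. Theorem~\ref{thm:sqrt}(b) then gives $\Lambda_1=O(\sqrt{md})=O(d^{5/4})$. Conversely, take $\Sigma=W$ in~\eqref{eq:h}. We have $\tr W^2\ge m/16$ and $h_1(W^2)\le4h_1(W)$, so~\eqref{eq:trace} gives $\Lambda_1=\Omega(d^{5/4})$. For $\eps\le d^{-3/2}$ and large $d$, Theorem~\ref{thm:main} applies.

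\medskip\noindent\textbf{Step 3: Non-adaptive protocols.} We use the second-moment method~\cite{IS}. Let $u=4\eps B^\top z/\sqrt m$, with $z$ uniform in $\{\pm1\}^m$. Then $\|u\|_O\ge\eps$. Also $\nu(u)\le8\eps\sqrt d\le1$, so $\rho_0+u$ is a state.

Fix the shared randomness. Let $F_1,\dots,F_N$ be the information matrices of the measurements, and put $H=(16\eps^2/m)\sum_jBF_jB^\top$. Convexity of $\cF_1$ and~\eqref{eq:HS} give $\|H\|_2\le CN\eps^2/m$. If $\|H\|_2\le1/2$, the $\chi^2$-divergence between the two laws of the transcript satisfies
\[
1+\chi^2=\E_{u,u'}\prod_j\big(1+\ip u{F_ju'}\big)\le\E_{z,z'}e^{z^\top Hz'}\le\det(\id-H^2)^{-1/2}\le e^{1/4}.
\]
The first inequality uses that each factor is nonnegative. The second replaces $z'$ and then $z$ by standard Gaussian vectors, which can only increase the expectation. The total variation distance is then below $1/2$. A correct tester therefore needs $N=\Omega(m/\eps^2)$.
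\end{proof}

\begin{thebibliography}{99}\small

\bibitem{CGZ} Senrui Chen, W.~Gong and S.~Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach. arXiv:2602.04952, 2026.

\bibitem{BCL} S.~Bubeck, Sitan Chen and J.~Li. Entanglement is necessary for optimal quantum property testing. In \emph{FOCS}, 2020.

\bibitem{CHLL} Sitan Chen, B.~Huang, J.~Li and A.~Liu. Tight bounds for quantum state certification with incoherent measurements. In \emph{FOCS}, 2022.

\bibitem{HKP} H.-Y.~Huang, R.~Kueng and J.~Preskill. Information-theoretic bounds on quantum advantage in machine learning. \emph{Phys. Rev. Lett.}, 126:190505, 2021.

\bibitem{CGY} Sitan Chen, W.~Gong and Q.~Ye. Optimal tradeoffs for estimating Pauli observables. In \emph{FOCS}, 2024.

\bibitem{IS} Yu.~I.~Ingster and I.~A.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

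\bibitem{BOW} C.~B\u{a}descu, R.~O'Donnell and J.~Wright. Quantum state certification. In \emph{STOC}, 2019.

\bibitem{CLO} Sitan Chen, J.~Li and R.~O'Donnell. Toward instance-optimal state certification with incoherent measurements. In \emph{COLT}, 2022.

\bibitem{OW} R.~O'Donnell and C.~Wadhwa. Instance-optimal quantum state certification with entangled measurements. arXiv:2507.06010, 2025.

\bibitem{WC} C.~Wadhwa and Sitan Chen. Optimal quantum state testing even with limited entanglement. arXiv:2604.07460, 2026.

\bibitem{LA} Y.~Liu and J.~Acharya. Quantum state testing with restricted measurements. arXiv:2408.17439, 2024.

\bibitem{ADLY} J.~Acharya, A.~Dharmavarapu, Y.~Liu and N.~Yu. Near-optimal mixedness testing with Pauli measurements. arXiv:2608.18839, 2026.

\bibitem{Ferm} What joint measurements buy in testing and estimating invariants of fermionic Gaussian states. arXiv:2612.19191, 2026.

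\bibitem{LW} J.~Lee and C.~Wadhwa. Optimal purity estimation with incoherent measurements. arXiv:2609.40248, 2026.

\bibitem{SST} J.~Seyfried, S.~Sen and M.~Tomamichel. On the power of adaptivity in testing quantum states in fidelity. arXiv:2609.08733, 2026.

\bibitem{ACLST} J.~Acharya, C.~L.~Canonne, Y.~Liu, Z.~Sun and H.~Tyagi. Interactive inference under information constraints. \emph{IEEE Trans. Inf. Theory}, 68, 2022.

\bibitem{GL} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{BRS} C.~Butucea, A.~Rohde and L.~Steinberger. Interactive versus non-interactive locally differentially private estimation: Two elbows for the quadratic functional. arXiv:2003.04773, 2020.

\bibitem{BB} T.~Berrett and C.~Butucea. Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. In \emph{NeurIPS}, 2020.

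\bibitem{BC} S.~L.~Braunstein and C.~M.~Caves. Statistical distance and the geometry of quantum states. \emph{Phys. Rev. Lett.}, 72:3439--3443, 1994.

\bibitem{TJ} N.~Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. \emph{Studia Math.}, 50:163--182, 1974.

\bibitem{Tropp12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{Tropp15} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{Kiefer} J.~Kiefer. General equivalence theory for optimum designs (approximate theory). \emph{Ann. Statist.}, 2:849--879, 1974.

\bibitem{Versh} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

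\end{thebibliography}
\end{document}
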